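# Optimal reduction of the gradient norm with local constants of smoothness and strong convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the cost of making the gradient small when the Hessian is controlled only where the gradient is already small. Let $f$ be a strongly convex $C^2$ function and let $r=\|\nabla f(x_0)\|$. Suppose that $\nabla^2f\succeq\mu I$ where $\|\nabla f\|\le r$, and that $\nabla^2f\preceq LI$ where $\|\nabla f\|\le\rho r$. No quantitative assumption is made elsewhere. For $\kappa=L/\mu\ge2$, $\rho\ge1$ and $\varepsilon\le r/2$, the dimension-free first-order complexity of reaching $\|\nabla f\|\le\varepsilon$ is shown to be
$$\Theta\big((\kappa/\rho)^{2/3}+\sqrt\kappa\,\ln(r/\varepsilon)\big).$$
The lower bound covers randomized methods. The upper bound is attained by a deterministic method that needs neither $\mu$ nor $L$. An initial guess below $L$ costs it only an additive logarithm.

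**Keywords:** gradient norm, restarts, local condition number, adaptivity, lower complexity bounds.

## 1. Introduction

The subject of this paper is first-order methods that stop when the gradient is small. Such methods are conveniently divided into stages, each of which halves the gradient norm.

In [Pletnev, 2020] the stages are runs of the method OGM-G of [Kim, Fessler, 2018], and the constants of the problem are re-estimated between runs. The bound given there for the method ACGM has the form $\sum_k\sqrt{L/\mu_k^{loc}}$, where $\mu_k^{loc}$ is a strong convexity constant near the $k$-th piece of the trajectory. A local Lipschitz constant is introduced too, but the final bounds contain only the global one.

Can both constants be made local? To ask this about all methods, one needs a notion of locality that does not depend on the trajectory. The halving rule suggests one. A stage that starts with gradient norm $r$ should be charged for the condition number $\kappa$ on the set $\{\|\nabla f\|\le r\}$. Gradient descent stays in this set and completes the stage in $O(\kappa)$ steps, so one might expect acceleration to give $O(\sqrt\kappa)$.

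We prove that, in high dimension, the true cost of the stage is $\Theta(\kappa^{2/3})$. If the upper bound on the Hessian holds on the larger set $\{\|\nabla f\|\le\rho r\}$, the cost is $\Theta(\sqrt\kappa+(\kappa/\rho)^{2/3})$. Thus the strong convexity constant can be localized for free. A stage is fully accelerated exactly when smoothness extends to gradients of order $\kappa^{1/4}r$.

Theorem 1 gives an adaptive method whose bound is a sum over stages with both constants local. Theorem 2 is the lower bound, and Theorem 3 combines them.

## 2. Definitions and assumptions

We minimize a strongly convex function $f\in C^2(\mathbb R^d)$. Its global modulus of strong convexity enters no estimate, and its gradient need not be globally Lipschitz. The norm is Euclidean.

A query at $x$ returns $f(x)$ and $\nabla f(x)$. The cost of a method is the number of queries up to and including the first one with
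$$\|\nabla f(x)\|\le\varepsilon.\tag{1}$$
The notation $a\lesssim b$ means $a\le Cb$ with an absolute constant $C$.

The **local constants** are
$$L(G)=\max_{\|\nabla f(x)\|\le G}\lambda_{\max}(\nabla^2f(x)),\qquad \mu(G)=\min_{\|\nabla f(x)\|\le G}\lambda_{\min}(\nabla^2f(x)).$$
The set in these formulas is compact but in general not convex. The diffeomorphism $\nabla f$ maps it onto the ball $B_G=\{\|v\|\le G\}$. Hence the Hessian of the conjugate $f^*$ is positive definite everywhere and lies between $I/L(G)$ and $I/\mu(G)$ on $B_G$.

Write $g=\nabla f(x)$ and $g'=\nabla f(x')$. Then
$$x'-x=\int_0^1\nabla^2f^*\big(g+\lambda(g'-g)\big)(g'-g)\,d\lambda.\tag{2}$$
For $g\in B_G$, the **clipped gradient** is $\hat g=g+\theta(g'-g)$, where $\theta$ is the largest number in $[0,1]$ with $\hat g\in B_G$.

Let $M\ge L(G)$. Multiplying (2) by $\hat g-g$ and discarding the nonnegative integral over $[\theta,1]$ gives
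$$\langle\hat g-g,x'-x\rangle\ge\|\hat g-g\|^2/M.\tag{3}$$
If also $g'\in B_G$, then
$$f(x)-f(x')-\langle g',x-x'\rangle\ge\|g'-g\|^2/(2M),\tag{4}$$
$$\mu(G)\|x'-x\|\le\|g'-g\|\le L(G)\|x'-x\|.\tag{5}$$
Indeed, the left side of (4) equals $f^*(g')-f^*(g)-\langle x,g'-g\rangle$, and (5) follows from (2).

For $g\in B_G$, $\lambda\in[0,1]$ and any $y$, we also have
$$f(x)-f(y)\le(1-\lambda)G\|x-y\|+\frac{\lambda^2G^2}{2\mu(G)}.\tag{6}$$
To see this, combine $f(y)\ge\langle(1-\lambda)g,y\rangle-f^*((1-\lambda)g)$ with the Taylor bound for $f^*$ at $g$. Taking $\lambda=1$ gives $f(x)-\min f\le G^2/(2\mu(G))$.

The algorithms below use a trial value $M$. At each query they **check** (3), and also (4) if $\hat g=g'$. A failed check aborts the run. The estimates use upper bounds on the Hessian only through these checks. They therefore hold for every $M$, up to the first failure.

A **gradient step** is $x'=x-g/M$, checked without clipping, that is, with $\hat g=g'$. If its checks pass, then
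$$\|g'\|^2\le\|g\|^2-\|g'-g\|^2,\qquad f(x)-f(x')\ge\|g\|^2/(2M).\tag{7}$$
They do pass when $M\ge L(\|g\|)$. To verify this, clip at $G=\|g\|>0$. By (2), $\langle g'-g,g\rangle<0$, so $\hat g\ne g$. Then (3) gives $\|\hat g\|^2\le G^2-\|\hat g-g\|^2<G^2$, which forces $\hat g=g'$.

## 3. Literature review

For globally smooth strongly convex functions, adaptive gradient halving is the subject of [Pletnev, 2020]. The paper [Lan, Ouyang, Zhang, 2023] attains $O(\sqrt\kappa\ln(r/\varepsilon))$ without knowledge of the constants by accumulating quadratic regularizers. Section 5 follows the same pattern with linear terms.

Hessian bounds of the form $L_0+L_1\|\nabla f\|$ come from [Zhang et al., 2020]. They were extended to $\ell(\|\nabla f\|)$ in [Li et al., 2023], which uses the monotonicity of the gradient norm along gradient descent and obtains acceleration for subquadratic $\ell$.

The paper [Tyurin, 2025] treats general $\ell$ and obtains an accelerated leading term for the function residual. Its general bound has an additive warm-up term. For superquadratic $\ell$, that term depends on the largest gradient over part of a sublevel set of $f$.

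The exponent $2/3$ is known in neighbouring problems. It governs optimization with a ball oracle [Carmon et al., 2020]. For $(L_0,L_1)$-smooth functions with initial distance $R$, a term $(L_1R)^{2/3}$ times a logarithm appears in [Vankov et al., 2024], whose method uses segment searches. That paper also describes the class through $\nabla^2f^*$. A bound using gradients only is given in [Tyurin et al., 2026], and oracle lower bounds for the class are studied in [Rudomanov et al., 2026].

These are the closest results. They concern the function residual, and the $(L_0,L_1)$ condition controls the Hessian at every gradient size. Under the present assumptions with $\rho=1$, we know of no earlier dimension-free bound better than that of gradient descent.

Aggregated gradients with serious and null steps go back to [Wolfe, 1975] and [Lemaréchal, 1975]. Doubling a trial Lipschitz constant follows [Nesterov, 2015]. The random rotation and the flattened quadratic in Section 7 follow [Woodworth, Srebro, 2016], and the second test function there is a variant of the one in [Nesterov, 2004].

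## 4. Base algorithm

### AMC

The method adds to the gradient step a multiple of an aggregate $p$ of earlier gradients. The multiple is chosen so that the new gradient either stays in $B_G$ or, after clipping, can be used to shorten $p$.

Throughout, $g=\nabla f(x)$ at the current point, and $\sigma(v)=\langle p-v,p\rangle$.

**Algorithm 1. Aggregated Momentum with Clipping (AMC)**

*Input:* $f$, $x$, $M$, a radius $G>\|g\|$, and a target $0<P\le G/4$.

1. Set $p:=g$ and $T:=1$.
2. While $\|p\|>P$:
   - Compute
   $$q=\frac{\|p\|^2}{G^2},\quad s=G^2-\|p\|^2,\quad\alpha=\frac14\min\{q,(q/T)^{1/3}\},\quad\tau=\alpha s,$$
   $$t=\frac{G^2-\|g\|^2}{2\tau+2(\tau-\sigma(g))_+}.$$
   - If $\sigma(g)>\tau$, put $x'=x$ and $\hat g=g$. Otherwise query $x'=x-(g+tp)/M$ and compute $\hat g$.
   - If $\sigma(\hat g)\le\tau$, make a *serious step*: $x:=x'$ and $T:=T+1+t$.
   - Otherwise make a *null step*: $p:=p+\beta(\hat g-p)$, where $\beta=\alpha\tau/\sigma(\hat g)$.
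3. Make gradient steps until $\|g\|\le G/2$.

*Output:* $x$, $p$.

### Estimates

Let $\Delta\ge f(x)-\min f$ at the input point, and put
$$N=G^2/P^2+\big(M\Delta/(GP)\big)^{2/3}.$$
Dividing $f$ by $M$, we may assume $M=1$. Write $w=g-p$, $u=1+t$, $\sigma=\sigma(g)$ and $\hat\sigma=\sigma(\hat g)$.

We have $\|w\|^2=\|g\|^2-\|p\|^2+2\sigma$ and $\tau\le s/4$. So whenever $\|g\|<G$ and $\sigma\le\tau$,
$$\|w\|^2\le\tfrac32s,\qquad u=\frac{s+4\tau-\|w\|^2}{4\tau-2\sigma}\le\frac1\alpha.\tag{8}$$

**Serious steps.** At a query, (3) reads $\langle\hat g-g,\hat g+tp\rangle\le0$. Hence $\|\hat g+tp\|\le\|g+tp\|$. By the definition of $t$, this says
$$G^2-\|\hat g\|^2\ge t(4\tau-2\hat\sigma).\tag{9}$$
At a serious step the right side is positive. Thus $\hat g=g'$, and the condition $\|g\|<G$ is preserved.

Let $w',\sigma',u'$ be the values at $x'$ computed with the same $p$ and $\tau$. Then (9) gives $u'\ge u$. The subsequent increase of $T$ cannot increase $\tau$, so it cannot decrease $u$.

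**Null steps.** Put $v=(\tau/\hat\sigma)(\hat g-p)$, so that the new aggregate is $p^+=p+\alpha v$. Since $p+v\in[p,\hat g]\subset B_G$ and $\langle v,p\rangle=-\tau$, we have $\|v\|^2\le s+2\tau\le\frac32s$. From $s^+=s+2\alpha\tau-\alpha^2\|v\|^2$ we obtain
$$(1+\alpha^2/2)s\le s^+\le(1+2\alpha^2)s.\tag{10}$$
In particular, $q$ and $\alpha$ never increase, and $\tau^+\le2\tau$.

The bound $\|w\|^2\le3s$ holds throughout step 2. After a serious step it follows from (8). A null step without a query multiplies $w$ by $1-\beta$. A null step with a query gives $\|w^+\|\le\frac54\sqrt{3s/2}$.

Consequently,
$$\sigma^+=\sigma-\alpha\tau-\alpha\langle w,v\rangle+\alpha^2\|v\|^2\ge\sigma-3\tau.$$
The denominator of $t$ is at least $2\tau$ and grows by at most $10\tau$. Therefore
$$u^+\ge u/6.\tag{11}$$

**Potential.** For the analysis, we maintain an affine minorant $\ell\le f$ with slope $p$. Initially it is the tangent $\ell_x$ at the input point. A null step replaces it by
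$$(1-\beta)\ell+\beta\big((1-\theta)\ell_x+\theta\ell_{x'}\big).$$
Define
$$e=f(x)-\ell(x)\ge0,\qquad E=e-\tfrac12\|w\|^2,\qquad\Phi=E/s.$$
Initially $\Phi=0$, and throughout step 2 we have $\Phi\ge-3/2$.

A null step without a query does not increase $e$. For a null step with a query, convexity gives $f(x)-\ell_{x'}(x)\le\langle g'-g,x'-x\rangle$. Since $x'-x=-(w+up)$,
$$e^+-e\le\beta\langle\hat g-g,x'-x\rangle=\beta(\|w\|^2-u\sigma)-\alpha\langle v,w\rangle+\alpha u\tau.$$
By (8), $\|w\|^2-2u\sigma\le s$, so $\|w\|^2-u\sigma\le\frac54s$. Also $\beta\le\alpha$, $|\langle v,w\rangle|\le\frac32s$ and $u\tau\le s$. Thus $e^+\le e+s$, and every null step satisfies
$$\Phi^+\le\Phi+5/2.\tag{12}$$

At a serious step, apply (4) to $f-\ell$ to get
$$E-E'\ge\|w'\|^2-u\sigma'.\tag{13}$$
Formula (8) at $x'$ gives $-\sigma'=(s+4\tau-\|w'\|^2)/(2u')-2\tau$. Since $u\le u'$, it follows that
$$\Phi'\le\Phi-\frac{u}{2u'}+2\alpha u.\tag{14}$$

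Consider any initial part of step 2, with $n_0$ null steps and $n_1$ serious steps. Let $A$ be the sum of $\alpha u$ over its serious steps, and let $\alpha_{\min}$ be the smallest $\alpha$ used. By (8) and (11),
$$\sum_{\text{serious}}\ln(u'/u)\le\ln(1/\alpha_{\min})+n_0\ln6.$$
Now sum (12) and (14), and use $u/u'\ge1-\ln(u'/u)$. This gives
$$n_1\le3+7n_0+4A+\ln(1/\alpha_{\min}),\qquad E\le(\tfrac52n_0+2A)G^2.\tag{15}$$
It remains to bound $A$, $\alpha_{\min}$ and $n_0$.

**Length of the path.** Put $F=f(x)-\frac12\|g\|^2$. At a serious step, (4) and $\sigma'\le\tau$ give
$$F-F'\ge\|g'\|^2+t\langle g',p\rangle\ge u(\|p\|^2-2\tau)\ge uG^2\big(q-\tfrac12q(1-q)\big).\tag{16}$$
The right side is at least $uqG^2/2$, while the total decrease of $F$ is at most $\Delta+G^2/2$.

Set $Q=2+2\Delta/G^2$ and $q_*=P^2/G^2$. Since $q$ is nonincreasing and exceeds $q_*$ at the start of every step, we obtain $qT\le Q$ and $T\le Q/q_*$. Hence
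$$\tfrac14\min\{q,(q^2/Q)^{1/3}\}\le\alpha\le\tfrac14Q^{1/3}T^{-2/3}.\tag{17}$$
Note that $Q^{2/3}q_*^{-1/3}\lesssim N$ and $\ln(1/\alpha_{\min})\le\ln(4Q/q_*)\lesssim N$.

At most $\log_2(Q/q_*)$ serious steps have $u>T$, and each contributes at most $1$ to $A$. For the others, compare (17) with an integral. Altogether,
$$A\lesssim\log_2(Q/q_*)+Q^{1/3}\int_0^{Q/q_*}z^{-2/3}dz\lesssim N.$$

**Null steps with $q\le3/4$.** By (10), each of these decreases $q$ by at least $\alpha^2/8$. By (17), the number of them with $q\in(a,2a]$ is $\lesssim a^{-1}+Q^{2/3}a^{-1/3}$. Summing over $a=2^iq_*<1$ bounds their total by $O(N)$.

**Null steps with $q>3/4$.** Denote their number by $n_*$. Let $\delta=1-q<1/4$, and let $\delta_0$ be its initial value.

The current point is within distance $(T-1)G$ of the input point. By (16), $f$ has decreased by at least
$$(T-1)(1-\tfrac32\delta)G^2-\tfrac12\delta G^2.$$
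Compare this with (6) at the input point, taking $\lambda=2\delta$. The result is
$$T\le2+4\delta/\mu(G).$$
In this range $\alpha\gtrsim T^{-1/3}$. By (10), the number of null steps with $\delta\in[a,2a)$ is therefore $\lesssim1+(a/\mu(G))^{2/3}$. Summing over $a=2^i\delta_0$ gives
$$n_*\lesssim1+\ln(1/\delta_0)+\mu(G)^{-2/3}.$$

**Step 3.** By (15), step 2 ends after $O(N+n_*)$ iterations with $E\lesssim(N+n_*)G^2$. Keep $p$ and $\ell$ fixed from then on. By (7), $\|g\|\le G$ persists, so $E\ge-G^2$.

Inequality (13) holds for gradient steps with $u=1$, and reads $E-E'\ge\langle g'-p,g'\rangle$. This is at least $G^2/8$ at every step but the last, and at least $-P^2/4$ at the last. Hence step 3 takes $O(N+n_*)$ queries and ends with $e\lesssim(N+n_*)G^2$.

Since $\ell\le f$, the number $e$ bounds the residual of $f-\langle p,\cdot\rangle$ at $x$. Restoring $M$, and using $\Delta=G^2/(2\mu(G))$ for part (b), we have proved the following.

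**Lemma 1.** *AMC is not aborted if $M\ge L(G)$. A completed run returns $\|\nabla f(x)\|\le G/2$ and $\|p\|\le P$. There is an absolute constant $C_0$ such that, for every $M>0$:*

*(a) If the input gradient has norm at most $\frac34G$, then AMC makes at most $C_0N$ queries. If it completes, the function $\tilde f=f-\langle p,\cdot\rangle$ satisfies $\tilde f(x)-\min\tilde f\le C_0NG^2/M$.*

*(b) If $P=G/4$ and the input gradient has squared norm $(1-\delta_0)G^2$, then AMC makes at most $C_0\big(1+\ln(1/\delta_0)+(M/\mu(G))^{2/3}\big)$ queries.*

### Limitation of the method

AMC brings the true gradient down only to $G/2$. When $G$ is much larger than the initial gradient, the progress lies in the short vector $p$, which is only an approximate gradient. The next section converts this progress into a small true gradient.

## 5. Using a larger region of smoothness

### TAMC

Fix an absolute constant $\gamma\in(0,1]$ with $2C_0\gamma^{4/3}\le1/16$.

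**Algorithm 2. Tilted AMC (TAMC)**

*Input:* $x$ with $\|\nabla f(x)\|\le r$, a radius $\Gamma\ge3r$, $M$, and a guess $\bar\kappa\ge1$.

Put $f_0=f$ and
$$P_j=2^{-j-3}r,\qquad z_j=2^{3-j}\sqrt{\bar\kappa},\qquad G_j=\min\{\Gamma/2,\ \gamma P_j\sqrt{z_j}\}.$$
Let $J\ge0$ be the first index with $\gamma\sqrt{z_J}<4$.

1. For $j=0,\dots,J-1$:
   - Make gradient steps on $f_j$ until $\|\nabla f_j(x)\|\le\frac34G_j$.
   - Set $(x,p_j):=\mathrm{AMC}(f_j,x,M,G_j,P_j)$ and $f_{j+1}:=f_j-\langle p_j,\cdot\rangle$.
2. Make gradient steps on $f_J$ until $\|\nabla f_J(x)\|\le r/4$.

*Output:* $x$.

### Estimates

For $j<J$ we have $P_j\le G_j/4$, so the calls to AMC are admissible. Since $\sum_j\|p_j\|\le r/4$, a completed run returns $\|\nabla f(x)\|\le r/2$.

For the same reason, $\|\nabla f_j\|\le\Gamma/2$ implies $\|\nabla f\|\le\Gamma$. Every round, and also step 2, starts with $\|\nabla f_j(x)\|\le\frac38\Gamma$, because $r\le\Gamma/3$ and $G_j/2+P_j\le\frac34G_j$. Hence no check fails if $M\ge L(\Gamma)$.

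Now let $M$ be arbitrary and suppose that $\bar\kappa\ge M/\mu(r)$. We claim that round $j$ starts with
$$f_j(x)-\min f_j\le\Delta_j:=z_j^2P_j^2/M=16^{-j}\bar\kappa r^2/M.$$
For $j=0$ this follows from (6). Gradient steps preserve the bound. In Lemma 1(a) we then have
$$N_j=G_j^2/P_j^2+(z_j^2P_j/G_j)^{2/3}.$$
The inequality $G_j\le\gamma P_j\sqrt{z_j}$ gives
$$C_0N_jG_j^2/M\le C_0(\gamma^4+\gamma^{4/3})\Delta_j\le\Delta_{j+1},$$
which proves the claim, including for $j=J$.

The gradient steps of round $j$ are needed only if $G_j<\Gamma/2$. In that case (7) bounds their number by $O(M\Delta_j/G_j^2)=O(z_j)$. So round $j$ costs
$$\lesssim z_j+(z_j^2P_j/\Gamma)^{2/3}\lesssim2^{-j}\sqrt{\bar\kappa}+4^{-j}(\bar\kappa r/\Gamma)^{2/3}.$$
Step 2 costs $O(1)$, since $M\Delta_J\lesssim r^2$. Summation gives the next lemma.

**Lemma 2.** *TAMC is not aborted if $M\ge L(\Gamma)$, and a completed run returns $\|\nabla f(x)\|\le r/2$. If $\bar\kappa\ge M/\mu(r)$, it completes or aborts within $C_1W(\bar\kappa)$ queries, where $C_1$ is an absolute constant and*
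$$W(z)=\sqrt z+(zr/\Gamma)^{2/3}.$$

## 6. Adaptivity in both constants

### LCGM

A **probe** from $(x,m)$ tries gradient steps with $M=m,2m,4m,\dots$ until one passes its checks. It then sets $m:=\|g'-g\|/\|x'-x\|$ and $x:=x'$.

**Algorithm 3. Local Constants Gradient Method (LCGM)**

*Input:* $x_0$, $\varepsilon$, a guess $M_0>0$, and radii $\Gamma_k\ge r_k:=2^{-k}\|\nabla f(x_0)\|$.

The method stops as soon as a query satisfies (1).

1. Probe from $(x_0,M_0)$, obtaining $(x,m)$.
2. For stages $k=0,1,\dots$, first probe from $(x,m)$. Then make attempts with $M=m,2m,4m,\dots$, all from the same point. A failed check starts the next attempt. An attempt is defined as follows.
   - If $\Gamma_k<3r_k$, run AMC with $G=r_k$ and $P=r_k/4$.
   - Otherwise run TAMC with $r=r_k$, $\Gamma=\Gamma_k$ and $\bar\kappa=1,2,4,\dots$, each time from the same point. Cut off a run if it exceeds $C_1W(\bar\kappa)$ queries.

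   The first completed run supplies the new $x$ and ends the stage.

### Estimates

Put $\kappa_k=L(\Gamma_k)/\mu(r_k)$, with the conventions $r_{-1}=r_0$ and $\kappa_{-1}=\kappa_0$. By Lemmas 1 and 2, stage $k$ starts with $\|g\|\le r_k$.

The initial probe takes at most $2+(\log_2(L(r_0)/M_0))_+$ queries. By (5) and (7), stage $k$ starts with $m\in[\mu(r_{k-1}),L(r_{k-1})]$. Its probe therefore takes at most $2+\log_2\kappa_{k-1}$ queries and succeeds with some $M\le2L(r_{k-1})$. Applying (5) and (7) again, we find that after this probe
$$m\in[\mu(r_k),L(r_k)],\qquad\|g\|^2\le\big(1-(2\kappa_{k-1})^{-2}\big)r_k^2.$$
All attempts of the stage have $\mu(r_k)\le M\le2L(\Gamma_k)$.

Suppose first that $\Gamma_k<3r_k$. Summing Lemma 1(b) over the doubling values of $M$ bounds the cost of the attempts by
$$\lesssim\kappa_k^{2/3}+(1+\ln\kappa_k)(1+\ln\kappa_{k-1})\lesssim(\kappa_kr_k/\Gamma_k)^{2/3}+\sqrt{\kappa_{k-1}}.$$

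Suppose next that $\Gamma_k\ge3r_k$. By Lemma 2, an attempt ends no later than the first guess $\bar\kappa\ge M/\mu(r_k)$. Since $\sqrt2\,W(z)\le W(2z)\le2W(z)$, the sums over $\bar\kappa$ and over $M$ are both geometric. Their total is $O(W(\kappa_k))$.

Adding the stages, we obtain the following.

**Theorem 1.** *Let $f\in C^2(\mathbb R^d)$ be strongly convex, let $0<\varepsilon\le r_0/2$, and put $K=\lceil\log_2(r_0/\varepsilon)\rceil$. For any radii $\Gamma_k\ge r_k$, LCGM satisfies (1) after at most*
$$C\left[\sum_{k=0}^{K-1}\left(\sqrt{\frac{L(\Gamma_k)}{\mu(r_k)}}+\left(\frac{L(\Gamma_k)}{\mu(r_k)}\cdot\frac{r_k}{\Gamma_k}\right)^{2/3}\right)+\left(\log_2\frac{L(r_0)}{M_0}\right)_+\right]$$
*queries, where $C$ is an absolute constant. In particular, for $\Gamma_k=r_k$ the sum is at most $2\sum_{k<K}(L(r_k)/\mu(r_k))^{2/3}$.*

## 7. Lower bounds

Let $\mathcal F(\mu,L,r,\rho)$ be the class of strongly convex $C^2$ functions with
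$$\|\nabla f(0)\|=r,\qquad\mu(r)\ge\mu,\qquad L(\rho r)\le L.$$
The starting point is $0$. By rescaling, assume in this section that $r=L=1$, $\mu=1/\kappa\le1/2$ and $\varepsilon\le1/2$.

### Test functions

Let $h(y_0,\dots,y_n)$ be a convex $C^2$ function with $|h(y)|=O(1+\|y\|^2)$, and put $H=h+\frac\mu2\|y\|^2$. Call $h$ a **chain of length $n$** if the following hold for some $b>0$.

- **(C1)** $\|\nabla H(0)\|=1$, and $\nabla^2H\preceq I$ wherever $\|\nabla H\|\le\rho$.
- **(C2)** For each $k=1,\dots,n$ there is a $C^1$ function $h_k$ of $y_0,\dots,y_k$ alone that has the same value and gradient as $h$ whenever $|y_k|,\dots,|y_n|\le b$.
- **(C3)** $\|\nabla H(y)\|>\varepsilon$ whenever $|y_n|\le b$.

**First chain.** This function describes a long descent along $y_0$, obstructed by $n$ walls. Each wall is smooth where the gradient is small, and steep enough elsewhere to hide the later walls.

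Let $1\le n\le(\kappa/(20000\rho))^{2/3}$, $a=1/(8\sqrt n)$ and $b=96\rho$. Define a convex function $\xi$ by
$$\xi(0)=0,\qquad\xi'(z)=3\rho\Big(\frac{z_+}{b-z}\Big)^2\quad(z<b),$$
and put $\xi=+\infty$ on $[b,\infty)$. It is $C^2$ on $(-\infty,b)$ and tends to infinity at $b$. Set
$$c_i(y)=ay_0-y_i-3bi,\qquad h(y)=-y_0+\min_{\zeta\in\mathbb R}\Big\{\frac n2\zeta^2+\sum_{i=1}^n\xi(c_i(y)-\zeta)\Big\}.$$

The function $h$ is convex. The choice $\zeta=\max_i(c_i)_+$ shows that it has at most quadratic growth. The minimizing $\zeta$ is the unique solution of
$$n\zeta=\sum_i\pi_i,\qquad\pi_i=\xi'(c_i-\zeta).$$
It is $C^1$ in $y$ by the implicit function theorem. Therefore $h\in C^2$, and
$$\partial_0H=-1+\mu y_0+a\sum_i\pi_i,\qquad\partial_iH=\mu y_i-\pi_i\quad(i\ge1).$$
At $y=0$ we have $\pi=0$, so $\|\nabla H(0)\|=1$. Strong convexity gives $\mu\|y\|\le\|\nabla H(y)\|+1$, and hence
$$\|\pi\|\le2\|\nabla H(y)\|+1.\tag{18}$$

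To check (C1), let $\|\nabla H\|\le\rho$. By (18), $\pi_i\le3\rho$. Thus $c_i-\zeta\le b/2$ and $\xi''(c_i-\zeta)\le24\rho/b=1/4$. Freezing $\zeta$ gives a majorant of $h$ that touches it at $y$. Hence
$$\nabla^2h\preceq\tfrac14\sum_i\nabla c_i\nabla c_i^\top\preceq\tfrac14(1+na^2)I\preceq\tfrac12I.$$

To check (C2), define $h_k$ by keeping only the terms with $i\le k$. Its minimizing $\zeta$ satisfies $c_k-\zeta<b$. If $|y_k|,\dots,|y_n|\le b$, then $c_i\le c_k-b<\zeta$ for all $i>k$. So the omitted terms and their derivatives vanish, and the same $\zeta$ is optimal for $h$.

To check (C3), let $\|\nabla H\|\le1/2$. By (18), $\sum_i\pi_i\le2\sqrt n$, so $\zeta\le b$. The formula for $\partial_0H$ gives $y_0\ge\kappa/4$. By the choice of $n$,
$$ay_0\ge\kappa/(32\sqrt n)\ge6bn.$$
Finally, $c_n-\zeta<b$ yields $y_n>ay_0-3bn-2b\ge b$.

**Second chain.** Let $1\le n<\sqrt{\kappa/8}\,\ln(1/\varepsilon)$. Define $\lambda>1$ by $(\lambda-1)^2=8\mu\lambda$, and put $\eta=\sqrt{1-1/\lambda}$.

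For a small $b>0$, take an even convex $C^2$ function $\chi$ that vanishes on $[-2b,2b]$ and satisfies $\chi''\le1$ and $|\chi'(z)-z|\le3b$. For example, let $\chi''$ rise linearly from $0$ to $1$ on $[2b,3b]$ and equal $1$ afterwards. Set
$$h(y)=-y_0+\frac18\Big(\chi(\eta y_0-y_1)+\sum_{i=2}^n\chi(y_{i-1}-y_i)\Big).$$
Here $\nabla^2h\preceq\frac12I$, which gives (C1). Dropping the terms with $i>k$ gives (C2).

For (C3), take $v=(1,\eta\lambda,\dots,\eta\lambda^n)$. Let $D$ be the Hessian that $H$ would have with $\chi(z)=z^2/2$. The definitions of $\lambda$ and $\eta$ give $(Dv)_i=0$ for all $i<n$. Hence, as $b\to0$, we have $\langle\nabla H(y),v\rangle\to-1$ uniformly over $|y_n|\le b$. Moreover,
$$\|v\|^2=1+\frac{\lambda}{\lambda+1}(\lambda^{2n}-1)\le\lambda^{2n},\qquad\ln\lambda\le\lambda^{1/2}-\lambda^{-1/2}=\sqrt{8\mu}.$$
Thus $\|v\|<1/\varepsilon$, and (C3) holds for sufficiently small $b$.

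### Estimates for randomized methods

Take any chain of length $n$. Let $V$ be a uniformly random $d\times(n+1)$ matrix with orthonormal columns $v_0,\dots,v_n$. Put $Y=4\rho\kappa$ and
$$U(x)=h(V^\top x)+\tfrac\mu2\|x\|^2,\qquad R(x)=\Lambda(\|x\|^2-Y^2).$$
By the growth bound on $h$, we can choose $\Lambda\ge1$, independently of $V$ and $d$, so that $R<U-1$ for $\|x\|\le Y/2$ and $R>U+1$ for $\|x\|\ge2Y$.

Let $\omega$ be a convex $C^2$ function with $\omega(z)=0$ for $z\le-1$ and $\omega(z)=z$ for $z\ge1$. Define
$$f=U+\omega(R-U).$$
Then $\nabla^2f\succeq(1-\omega')\nabla^2U+\omega'\nabla^2R\succeq\mu I$ and $\|\nabla f(0)\|=1$.

If $\|\nabla f(x)\|\le\rho$, strong convexity gives $\|x\|\le Y/2$. Near such a point $f=U$, so $V^\top\nabla f(x)=\nabla H(V^\top x)$. By (C1), $f\in\mathcal F(\mu,1,1,\rho)$. By (C3), every point satisfying (1) has
$$\|x\|\le Y/2\quad\text{and}\quad|\langle v_n,x\rangle|>b.\tag{19}$$

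Fix the random seed of a method and consider an auxiliary run. Its $k$-th query $x_k$ is answered using $R$ if $\|x_k\|\ge2Y$. Otherwise it is answered using the formula for $f$ with $h_k$ in place of $h$.

In this run $x_k$ depends only on $v_0,\dots,v_{k-1}$. Given those vectors, each $v_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension at least $d-n$. Chebyshev's inequality gives
$$\Pr\big(\|x_k\|<2Y,\ |\langle v_i,x_k\rangle|>b\big)\le\frac{4Y^2}{b^2(d-n)}.$$
Let $d\ge n+16n^2Y^2/b^2$. With probability at least $3/4$, none of these events occurs for $1\le k\le i\le n$.

In that case, (C2) and induction show that the first $n$ queries of the true run coincide with those of the auxiliary run. None of them satisfies (19). Averaging over the seed and then fixing a suitable $V$ proves the following.

**Theorem 2.** *Let $\kappa=L/\mu\ge2$, $\rho\ge1$ and $0<\varepsilon\le r/2$. Let $n\ge1$ be an integer such that*
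$$n\le\Big(\frac{\kappa}{20000\rho}\Big)^{2/3}\qquad\text{or}\qquad n<\sqrt{\frac\kappa8}\,\ln\frac r\varepsilon.$$
*In every sufficiently large dimension, for every randomized first-order method, there is a globally $\mu$-strongly convex $f\in\mathcal F(\mu,L,r,\rho)$ on which, with probability at least $3/4$, none of the first $n$ queries satisfies (1).*

### Comparison of the bounds

Apply Theorem 1 with $\Gamma_k=\rho r$ for all $k$. On $\mathcal F(\mu,L,r,\rho)$, the $k$-th term of its sum is at most $\sqrt\kappa+(2^{-k}\kappa/\rho)^{2/3}$. The second parts form a geometric series.

In the other direction, Theorem 2 shows that the cost is at least each of the two quantities in its statement. If such a quantity admits no $n\ge1$, this holds because one query is always needed. We arrive at the main result.

**Theorem 3.** *Let $\kappa=L/\mu\ge2$, $\rho\ge1$ and $0<\varepsilon\le r/2$. In the worst case over all dimensions and all $f\in\mathcal F(\mu,L,r,\rho)$, the number of queries needed to satisfy (1) is*
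$$\Theta\Big((\kappa/\rho)^{2/3}+\sqrt\kappa\,\ln\frac r\varepsilon\Big),$$
*with absolute constants. This holds both for deterministic methods and for randomized methods with success probability at least $1/2$. LCGM with $\Gamma_k=\rho r$ attains the bound without knowing $\mu$ or $L$, up to an additive $O\big((\log_2(L/M_0))_+\big)$.*

## 8. Conclusion

In high dimension, a halving stage that is charged only for the condition number of its own gradient sublevel set costs $\Theta(\kappa^{2/3})$ queries. Hence no method has a dimension-free bound of the form $O\big(\sum_k\sqrt{L(r_k)/\mu(r_k)}\big)$. The square root is restored exactly when the smoothness bound extends to gradients of order $\kappa^{1/4}$ times the current one. Over many stages the extra cost is paid only once, because each halving doubles the available margin.

Theorem 3 is a statement about the class $\mathcal F(\mu,L,r,\rho)$. We do not claim that the sum in Theorem 1 is optimal for every prescribed pair of functions $L(\cdot)$ and $\mu(\cdot)$, and the radii $\Gamma_k$ remain inputs of the method. The absolute constants have not been optimized, and no numerical experiments were carried out.
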